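# Design of an Exponentially Convergent Recurrent Neural Network With n + 1 Neurons for Constrained Least Absolute Deviation Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—The networks of Hu, Sun and Zhang solve a least absolute deviation (LAD) problem with n unknowns, m observations and r general linear constraints using n + m + r neurons (state variables). They were proved stable and convergent, with no rate. This paper presents an autonomous, globally Lipschitz network for the same problem that has n + 1 neurons and needs no problem-dependent parameter. The extra neuron sets the saturation threshold of the amplifiers. Every solution gives a Lyapunov stable equilibrium, and from every initial state with a positive threshold the output converges exponentially to an exact solution. The exponent is independent of the observations, the bounds and the initial state. An explicit initial delay is logarithmic when the threshold is initialized from the residuals. No such uniform estimate holds for the two earlier networks, even for the median of three numbers. Within a class containing all three networks, n + 1 neurons are shown to be necessary for convergence from every initial output. For n ≥ 2, every network of that size in the class must exclude some initial states.**

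***Index Terms*—Exponential convergence, Huber function, least absolute deviation (LAD), recurrent neural network (RNN), structural complexity.**

## I. Introduction

The subject of this paper is the problem

$$\min\ f(x)=\|Ax-b\|_1\quad\text{subject to}\quad Cx\in\Omega,\ x\in X \tag{1}$$

where $A\in\Re^{m\times n}$, $b\in\Re^m$, $C\in\Re^{r\times n}$, and $\Omega\subseteq\Re^r$, $X\subseteq\Re^n$ are nonempty closed boxes. A side of a box may be unbounded or a single point, so equalities and one- or two-sided inequalities are all covered.

Problem (1) is the constrained least absolute deviation (LAD) problem. It replaces least squares when the observations $b$ contain outliers. In estimation, $m$ is usually much larger than $n$, and one model $(A,C)$ serves many vectors $b$. It is therefore desirable that the number of integrators in a circuit not grow with $m$, and that its settling time not deteriorate for unfavorable $b$.

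Hu, Sun and Zhang [11] gave two recurrent neural networks (RNNs) for (1), called NN-I and NN-II. Both have globally Lipschitz dynamics, no penalty parameter, and $n+m+r$ neurons, where a *neuron* means a state variable. Their main result [11, Theorems 3 and 4] is Lyapunov stability together with global convergence. The rate was left open.

Later designs, such as [12] and [19], are more compact, but to our knowledge they still store a vector of multipliers. The closest rate result we know is that of Ozaslan, Patrinos and Jovanović [16]. They proved semi-global exponential stability of a primal-dual flow for a class of problems that includes (1), with constants depending on the instance and the initial distance. Centorrino *et al.* [4] obtained linear-exponential convergence for linear programs under a Hurwitz condition. Networks with $n$ neurons also exist, but they give up the Lipschitz property. They use discontinuous activations and a sufficiently large penalty parameter [8], or a smoothing whose gain grows without bound [2].

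In discrete time, Madsen, Nielsen and Pınar [14], [15] solved $L_1$ problems by lowering the threshold of a Huber function. Geometric reduction of a smoothing parameter gives linear convergence on polyhedral problems [9], [20], and restart schemes remove the need to know the error-bound constants [1], [17]. Cole *et al.* [6] obtained a first-order method for linear programming whose condition measure involves only the matrix. These methods rely on outer loops and discrete decisions, and they do not define autonomous Lipschitz networks.

Two questions remain. 1) Can a globally Lipschitz RNN solve (1) exactly, without multipliers and without tuning? 2) Can it do so at an exponential rate independent of $b$, $\Omega$ and $X$?

One network answers both. Its state consists of $x$ and a scalar threshold $s$. For every $x_0$ and every $s_0>0$, the output converges exponentially to a solution $x_\infty$ (Theorem 2). If $s_0$ is at least one plus the objective value and the constraint violation at $x_0$, then

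$$\|x(t)-x_\infty\|\le K's_0^2\,e^{-\gamma\lambda t}.$$

Here $\lambda$ is the usual time scale, and for the untuned network $K'$ and $\gamma>0$ depend only on $A$ and $C$ (Corollary 1). In contrast, the worst-case error of NN-I and NN-II over a bounded set of data is at least $1/(4\lambda t+2)$ for a fixed $3\times1$ matrix. Our network does exclude the initial states with $s_0=0$. Theorem 1 shows that, in a natural class and for $n\ge2$, some exclusion is unavoidable at this size.

The design borrows three ideas. The first is Huber continuation [14], [15]. The second is to lower a smoothing parameter only when the gradient is small (see [5]). The third is a ruler-type schedule for coping with an unknown constant [13], [7]. Our contribution is to make one continuous state serve as threshold, inverse penalty weight and clock for the schedule, and to prove a uniform rate for the resulting feedback system.

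Section II introduces the energy function. Section III presents the network and compares it with earlier ones. Section IV proves the main theorem, Section V treats special cases, and Section VI concludes.

Except in Section V-B, problem (1) is assumed feasible. As a linear program that is bounded below, it then has a nonempty solution set $X^*$ and an optimal value $f^*$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

## II. Problem Formulation

Let $g_S$ be the projection onto a box $S$, and let $Y=[-1,1]^m$. Put

$$B=\begin{pmatrix}C\\ I_n\end{pmatrix},\qquad M=\begin{pmatrix}A\\ B\end{pmatrix},\qquad Q=\Omega\times X,$$

$$p(x)=Bx-g_Q(Bx),\qquad \delta(x)=\|p(x)\|,\qquad d(x)=\operatorname{dist}(x,X^*).$$

For a set $J$ of row indices, $M_J$ is the corresponding submatrix and $P_J$ is the orthogonal projector onto $\ker M_J$, with $P_\emptyset=I_n$. Two condition measures are needed.

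- $\sigma$ is the smallest nonzero singular value among all the $M_J$. The identity rows give $\sigma\le1$.
- $\mu$ is the minimum of $1$ and all nonzero values of $\|P_JA^T\tau\|$, over all $J$ and all $\tau\in\{-1,0,1\}^m$.

Both are minima of finitely many positive numbers. Set

$$G=\max\{1,\sqrt m\,\|A\|\},\qquad \kappa=\frac{2G}{\sigma},\qquad \beta=\frac m2+\kappa^2,\qquad R=\frac{2\beta}{\mu}.$$

Note that $R\ge\beta$ and $R\ge8G^2/\sigma^2$. These constants depend only on $A$ and $C$, and the network does not need to know them.

*Lemma 1:* Let $v=M_J^T\xi+sA^T\tau$, where $s>0$ and $\tau\in\{-1,0,1\}^m$. If $\|v\|<\mu s$, then $\|M_Jv\|\ge\sigma\|v\|$.

*Proof:* We have $s\|P_JA^T\tau\|=\|P_Jv\|<\mu s$. The definition of $\mu$ forces $P_Jv=0$. Hence $v$ lies in the row space of $M_J$, where the inequality holds. ∎

The next lemma is an explicit form of the error bounds of Hoffman [10] and Burke and Ferris [3]. We include the proof because its constants must be independent of $b$ and $Q$.

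*Lemma 2:* For all $x\in\Re^n$,

$$\mu\, d(x)\le f(x)-f^*+\kappa\,\delta(x).$$

*Proof:* Suppose first that $x$ is feasible. Fix $\mu'\in(0,\mu)$, and let $u$ minimize the coercive function $f(u)+\mu'\|u-x\|$ over the feasible set. Write $N_Q$ for the normal cone of $Q$. By [18, Theorems 23.8 and 23.9], the subdifferential at $u$ of $f$ plus the indicator of the feasible set is the polyhedron

$$\Gamma=\{A^Ty+B^Tz:\ y\in\partial\|\cdot\|_1(Au-b),\ z\in N_Q(Bu)\}.$$

By the choice of $u$, the least-norm element $v=A^Ty+B^Tz$ of $\Gamma$ satisfies $\|v\|\le\mu'$.

Let $J$ consist of the rows of $A$ with $|y_i|<1$ and the rows of $B$ with $z_j\ne0$. Each of these coefficients can be perturbed in both directions without leaving $\Gamma$, so $M_Jv=0$. Lemma 1 with $s=1$ gives $v=0$. Thus $u\in X^*$, and $f^*+\mu'd(x)\le f(x)$. Letting $\mu'\to\mu$ settles the feasible case.

For general $x$, let $u$ be the nearest feasible point. Then $x-u=B^Tz$ for some $z\in N_Q(Bu)$. By Carathéodory's theorem for cones, the rows of $B$ in the support of $z$ may be taken linearly independent, so $\sigma\|z\|\le\|x-u\|$. Since $z^T(g_Q(Bx)-Bu)\le0$,

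$$\|x-u\|^2=z^T(Bx-Bu)\le z^Tp(x)\le\|x-u\|\,\delta(x)/\sigma .$$

The function $f$ is $G$-Lipschitz, and therefore

$$\mu d(x)\le\mu\|x-u\|+f(u)-f^*\le f(x)-f^*+(\mu+G)\delta(x)/\sigma.$$

Finally, $\mu+G\le2G$. ∎

For $s\ge0$, let $H_s(e)=\frac12e^2-\frac12\big((|e|-s)^+\big)^2$ be the Huber function. It satisfies $s|e|-s^2/2\le H_s(e)\le s|e|$. Define

$$E(x,s)=\sum_{i=1}^mH_s\big((Ax-b)_i\big)+\frac12\delta(x)^2 .$$

This function is convex in $x$, and is continuously differentiable in $(x,s)$ for $s>0$. Its gradient in $x$ is

$$v(x,s)=A^Tg_{sY}(Ax-b)+C^T\big(Cx-g_\Omega(Cx)\big)+x-g_X(x). \tag{2}$$

For the analysis, put $U(x,s)=E(x,s)-sf^*+\beta s^2$.

*Lemma 3:* For all $x\in\Re^n$, $s>0$ and $x^*\in X^*$,

$$U\ge\mu s\,d(x)+\delta(x)^2/4, \tag{3}$$

$$v^T(x-x^*)\ge U-\beta s^2, \tag{4}$$

$$U+s\,\partial_sU\ge0. \tag{5}$$

*Proof:* The lower bound on $H_s$ and Lemma 2 give

$$U\ge s(f-f^*)+\frac{\delta^2}{2}+\kappa^2s^2\ge\mu sd+\frac{\delta^2}{4}+\Big(\frac\delta2-\kappa s\Big)^2,$$

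which proves (3). Convexity gives $v^T(x-x^*)\ge E(x,s)-E(x^*,s)$. Since $E(x^*,s)\le sf^*$, (4) follows. Finally, $\partial_sH_s(e)=(|e|-s)^+\ge|e|-s$, so

$$\partial_sU\ge f-f^*+2\kappa^2s\ge-\kappa\delta+2\kappa^2s .$$

Together with (3), this gives $U+s\partial_sU\ge\delta^2/4-\kappa s\delta+2\kappa^2s^2\ge0$. ∎

## III. Neural Network Model

### A. Model

The network uses one new scalar activation function, which is the same for all problems. For $k\in\mathbb Z$, let

$$w_k=\begin{cases}1+2^j/j^2,& k\text{ is an odd multiple of }2^j\text{ with }j\ge1\\ 1,& k\text{ is odd or zero,}\end{cases}$$

and define the sawtooth

$$\varphi(s)=\inf_{k\in\mathbb Z}\big\{2^{k-w_k}+|s-2^k|\big\},\qquad s\ge0 .$$

The *threshold network* is

$$\textbf{NN-T:}\qquad\frac{d}{dt}\begin{pmatrix}x\\ s\end{pmatrix}=-\lambda\begin{pmatrix}v(x,s)\\ \big(\varepsilon\varphi(s)-\|v(x,s)\|\big)^+\end{pmatrix}$$

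where $v$ is given by (2), $\lambda>0$ and $0<\varepsilon\le1$. The output is $x$. The choice $\varepsilon=1$ works for every problem; a smaller value can improve the guaranteed exponent.

We take the state space to be $s\ge0$. Since $ds/dt=0$ at $s=0$, reflection in this hyperplane extends the network to all of $\Re^{n+1}$. The results below then hold for every $s_0\ne0$, with $|s|$ in place of $s$.

The shape of $\varphi$ reconciles two requirements. First, the threshold must not vanish too early. For example, take $f(x)=|x|/2$ and $\varepsilon=1$, and replace $\varphi(s)$ by $s$. Then $|dx/dt|\le\lambda s/2\le-ds/dt$, so the output travels at most $s_0$ and may never reach the solution. Second, if $\varphi(s)/s$ tended to zero with $s$, the threshold could not decay exponentially. In the sawtooth, $\varphi(s)/s$ has arbitrarily deep notches at regular logarithmic intervals. The deep ones are rare enough for their average cost to be finite.

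*Lemma 4:* The function $\varphi$ has the following properties.

1) It is 1-Lipschitz, $\varphi(0)=0$, and $0<\varphi(s)\le s$ for $s>0$.
2) For $s>0$, $\ln(s/\varphi(s))\le8(1+|\ln s|)$.
3) For $0<s\le s_0$, $\int_s^{s_0}du/\varphi(u)\le21\big(1+|\ln s_0|+\ln(s_0/s)\big)$.
4) For $s>0$ and an integer $j\ge1$, the interval $[s,2^{2^{j+1}}s]$ contains a point $u$ with $\varphi(u)\le2^{-1-2^j/j^2}u$.

*Proof:* See the Appendix. ∎

### B. Comparison With Existing Models

Like NN-I and NN-II, the new network multiplies once by each of $A$, $A^T$, $C$ and $C^T$, and uses $n+m+r$ saturating amplifiers. The $m+r$ integrators for the multipliers are replaced by a single integrator. The additional elements are a norm unit, a rectifier and the function $\varphi$, and $m$ of the amplifiers now share a variable saturation level. NN-T does not return the multipliers.

TABLE I. Continuous-Time Models Applicable to (1)

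| Model | Neurons | Vector field | Convergence guarantee |
|---|---|---|---|
| NN-I, NN-II [11] | $n+m+r$ | globally Lipschitz | global, no rate given |
| Primal-dual flow [16] | more than $n+m+r$ | globally Lipschitz | semi-global exponential, instance-dependent constants |
| Exact penalty [8] | $n$ | discontinuous | needs a sufficiently large penalty |
| NN-T | $n+1$ | globally Lipschitz | exponential for $s_0>0$, exponent independent of $b,\Omega,X,x_0,s_0$ |

A sharper analysis of NN-I and NN-II cannot produce a uniform exponential estimate. Without constraints, their equations are

$$\text{NN-I:}\quad\dot x=-\lambda A^Ty,\qquad\dot y=-2\lambda\big(y-g_Y(y+A(x-A^Ty)-b)\big),$$

$$\text{NN-II:}\quad\dot x=-2\lambda A^Tg_Y(y+Ax-b),\qquad\dot y=-\lambda\big(y-g_Y(y+Ax-b)\big).$$

*Proposition 1:* Let $A=(1,1,1)^T$ and $b=(0,0,3\alpha)^T$, so that the unique solution is $x^*=0$. Start either network at $x_0=\alpha$, $y_0=0$. For every $\bar t\ge0$ there is $\alpha\in(0,1/2]$ such that

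$$|x(\bar t)-x^*|=\frac1{4\lambda\bar t+2}.$$

*Proof:* The residual $e=Ax_0-b=\alpha(1,1,-2)^T$ satisfies $A^Te=0$. Let $c=2$ for NN-I and $c=1$ for NN-II. Substitution shows that $x(t)=\alpha$, $y(t)=c\lambda t\,e$ is the trajectory as long as $(c\lambda t+1)e\in Y$. For $\alpha=1/(4\lambda\bar t+2)$, this holds throughout $[0,\bar t]$. ∎

The delay arises because a small residual has to drive a multiplier across a box of fixed size. In NN-T the box shrinks. On the same family, Corollary 1 with $s_0=3$ gives a single exponential bound for all $\alpha\in(0,1/2]$.

### C. Number of Neurons

For the unconstrained problem, consider all networks of the form

$$\dot x=-A^T\psi(Ax-b,\zeta),\qquad\dot\zeta=\chi(Ax-b,\zeta,\dot x,A\dot x),\qquad\zeta\in\Re^{n'}. \tag{6}$$

Here $\psi$ and $\chi$ are locally Lipschitz. They may depend on $m$ and $n$, but not otherwise on $A$ or $b$. NN-I and NN-II have this form with $n'=m$, and NN-T has it with $n'=1$.

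*Theorem 1:* Let $m=n+1$ and $n'<n$. Suppose that, for every $A$ and $b$, network (6) has a convergent trajectory whose output tends to a solution. Then for some $A$ and $b$ it has an equilibrium whose output is not a solution. If $n'=0$, then for these data the output fails to approach $X^*$ from an open half-space of initial points.

*Proof:* See the Appendix. ∎

Within the class (6), therefore, $n+1$ is the least number of neurons that permits an arbitrary $x_0$. For $n\ge2$, a network of this size must also exclude some initial states.

## IV. Stability Analysis

We first define the constants in the main theorem. If $\varepsilon\le\mu/2$, put $W=\omega=0$. Otherwise, let $j$ be the least positive integer with $\varepsilon2^{-2^j/j^2}\le\mu$, and put

$$W=2^{j+1},\qquad\omega=24\cdot2^W/\mu^2 .$$

In both cases, define

$$\gamma=\Big(\frac{72G}{\varepsilon\sigma^2}+\omega R\Big)^{-1},\qquad K=\frac{40\cdot2^WR}{\mu}. \tag{7}$$

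These numbers depend only on $A$, $C$ and $\varepsilon$. Call $u>0$ a *checkpoint* if $\varepsilon\varphi(u)\le\mu u/2$. By Lemma 4, every interval $[s,2^Ws]$ with $s>0$ contains a checkpoint.

### A. Estimates Along a Trajectory

The map $v$ is $\|M\|^2$-Lipschitz in $x$ and $G$-Lipschitz in $s$. The vector field of NN-T is therefore globally Lipschitz, with a constant independent of $b$, $\Omega$ and $X$. Trajectories are unique and exist for all $t\ge0$.

In the lemmas and proofs below, time is rescaled so that $\lambda=1$. Fix a trajectory with $s_0>0$. Since $-s\le\dot s\le0$, the threshold is positive and nonincreasing. Write

$$\nu(t)=\|v(x(t),s(t))\|,\qquad a(t)=\varepsilon\varphi(s(t)),\qquad d(t)=d(x(t)),$$

$$d_0=d(x_0),\qquad D=d_0+Rs_0,\qquad\Lambda=1+|\ln s_0| .$$

Our Lyapunov function is $V=sU$. It is nonnegative by (3), and (5) gives

$$\dot V=-s\nu^2+(U+s\,\partial_sU)\,\dot s\le-s\nu^2. \tag{8}$$

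*Lemma 5:* For almost every $t$,

$$\dot\nu\le\begin{cases}G|\dot s|-\sigma^2\nu,&\nu<\mu s\\ G|\dot s|,&\nu\ge\mu s.\end{cases}$$

*Proof:* At every state,

$$v=M_J^T(M_Jx-c)+sA^T\tau. \tag{9}$$

Here $J$ lists the unsaturated rows of $A$ and the violated rows of $B$. The vector $c$ lists the corresponding entries of $b$ and the violated bounds. The vector $\tau$ holds the signs of the saturated residuals and is zero elsewhere. Only finitely many triples $(J,c,\tau)$ occur.

For a fixed triple, the difference of the two sides of (9) is a locally Lipschitz function of $t$. Its derivative vanishes almost everywhere on its zero set. Hence, for almost every $t$, some triple satisfies both (9) and

$$\dot v=-M_J^TM_Jv+\dot s\,A^T\tau .$$

If $\nu>0$, this gives $\dot\nu\le-\|M_Jv\|^2/\nu+G|\dot s|$, and Lemma 1 yields the claim. On the set where $\nu=0$, we have $\dot\nu=0$ almost everywhere. ∎

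The threshold stays at $s_0$ up to the time $t_1=\inf\{t\ge0:\nu(t)\le a(t)\}$.

*Lemma 6:* The time $t_1$ is finite, and

$$t_1\le\frac{D}{\mu s_0}+\frac{\ln(1/\varepsilon)+8\Lambda}{\sigma^2}. \tag{10}$$

For $t\le t_1$, we have $\|x(t)-x_0\|\le3D$. For $t\ge t_1$, we have $\nu\le a$ and hence $\dot s=\nu-a$.

*Proof:* On $[0,t_1)$, we have $s=s_0$ and $\dot U=-\nu^2$, and $\nu$ is nonincreasing by Lemma 5. Let $x^*$ be the solution nearest to $x_0$.

Suppose that $t<t_1$ and $\nu(t)\ge\mu s_0$. Since $U(t)\ge0$, we have $U(t')\ge\mu^2s_0^2(t-t')$ for $0\le t'\le t$. Integrating (4) gives

$$\|x(t)-x^*\|^2\le d_0^2-\mu^2s_0^2t^2+2\beta s_0^2t,$$

or equivalently

$$\|x(t)-x^*\|^2+(\mu s_0t-Rs_0/2)^2\le d_0^2+(Rs_0/2)^2 .$$

It follows that $t\le D/(\mu s_0)$ and $\|x(t)-x_0\|\le2D$. Let $t_b$ be the supremum of such $t$, or zero if there is none.

On $(t_b,t_1)$, Lemma 5 gives

$$\varepsilon\varphi(s_0)<\nu(t)\le s_0e^{-\sigma^2(t-t_b)} .$$

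Part 2 of Lemma 4 now proves (10). The distance traveled on this interval is at most $s_0/\sigma^2\le D$.

Finally, on any interval where $\nu>a$, the threshold is constant and $\nu$ is nonincreasing. Thus $\nu-a$ cannot become positive after $t_1$. ∎

*Lemma 7:* For all $t$, $d(t)\le D$. If $t\ge t_1$ and $s(t)\le2^{-W}s_0$, then $d(t)\le2^WR\,s(t)$.

*Proof:* Apply (3) and (4) with $x^*$ the projection of $x$ onto $X^*$. This gives

$$\frac{d}{dt}\frac{d(t)^2}{2}\le-\mu sd+\beta s^2,\qquad\nu d\ge\mu sd-\beta s^2. \tag{11}$$

Since $s$ is nonincreasing, the first inequality implies

$$d(t)\le\max\{d(t'),Rs(t')\}\quad\text{for } t\ge t'. \tag{12}$$

Taking $t'=0$ proves the first claim.

For the second, choose a checkpoint $u\in[s(t),2^Ws(t)]$. Since $u\le s_0$, there is $t'\in[t_1,t]$ with $s(t')=u$. Lemma 6 gives $\nu(t')\le\mu u/2$, so the second inequality in (11) gives $d(t')\le Ru$. Now apply (12). ∎

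Lemma 5 provides no contraction on the set $Z=\{t\ge t_1:\nu(t)\ge\mu s(t)\}$. The next lemma bounds the time spent in $Z$ and the distance traveled there. Put $L(t)=\ln(s_0/s(t))$.

*Lemma 8:* For $t\ge t_1$,

$$\operatorname{meas}\big(Z\cap[t_1,t]\big)\le\omega\big(D/s_0+R\,L(t)\big), \tag{13}$$

$$\int_{Z\cap[t,\infty)}\nu\le\frac{32\cdot2^W}{\mu}\,\frac{D\,s(t)}{s_0}. \tag{14}$$

*Proof:* If $W=0$, then $\nu\le\varepsilon s\le\mu s/2$ after $t_1$, so $Z$ is empty. Assume $W>0$.

For $k\ge0$, let $s_k=2^{-k}s_0$ and $S_k=\{t\ge t_1:s_k/2<s(t)\le s_k\}$. Put $D_k=D$ for $k<W$ and $D_k=2^WRs_k$ for $k\ge W$. In both cases,

$$\beta s_k\le D_k\le2^WDs_k/s_0 .$$

At the left endpoint of a nonempty interval $S_k$, Lemmas 6 and 7 give $s=s_k$, $\nu\le s_k$ and $d\le D_k$. By (4), at that time $U\le\nu d+\beta s_k^2\le2s_kD_k$. Integrating (8) over $S_k$ then yields

$$\int_{S_k}\nu^2\le4s_kD_k .$$

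On $Z\cap S_k$ we have $\nu\ge\mu s_k/2$. Consequently,

$$\operatorname{meas}(Z\cap S_k)\le\frac{16D_k}{\mu^2s_k},\qquad\int_{Z\cap S_k}\nu\le\frac{8D_k}{\mu}.$$

The terms with $k<W$ satisfy $\sum_{k<W}D_k/s_k\le2^WD/s_0$. At most $L(t)/\ln2\le\frac32L(t)$ intervals with $k\ge W$ meet $[t_1,t]$, and each has $D_k/s_k=2^WR$. This proves (13).

If $t\in S_k$, then $\sum_{i\ge k}s_i=2s_k\le4s(t)$. Summing the second estimate over $i\ge k$ proves (14). ∎

### B. Main Theorem

*Theorem 2:* Let (1) be feasible, $\lambda>0$ and $0<\varepsilon\le1$. Let $\gamma$ and $K$ be given by (7).

1) For every $x_0\in\Re^n$ and $s_0>0$, the output of NN-T converges to a solution $x_\infty$ of (1). For all $t\ge0$,

$$\|x(t)-x_\infty\|+s(t)\le K(d_0+s_0)\,e^{-\gamma(\lambda t-T)^+}, \tag{15}$$

where $d_0=\operatorname{dist}(x_0,X^*)$ and

$$T=\frac{1+|\ln s_0|}{\gamma}+\Big(\omega+\frac1\mu\Big)\Big(R+\frac{d_0}{s_0}\Big).$$

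2) The Lyapunov stable equilibria of NN-T are exactly the points $(x^*,0)$ with $x^*\in X^*$. For each of them, and for all $x_0$, $s_0\ge0$ and $t\ge0$,

$$\|x(t)-x^*\|+s(t)\le(2K+1)\big(\|x_0-x^*\|+s_0\big). \tag{16}$$

*Proof:* We begin with the decay of the threshold. For $t\ge t_1$, the ratio $q=\nu/a$ is locally Lipschitz and lies in $[0,1]$. Moreover, $|\dot s|/a=1-q$. Part 3 of Lemma 4 therefore gives

$$\Theta(t):=\int_{t_1}^t(1-q)=\frac1\varepsilon\int_{s(t)}^{s_0}\frac{du}{\varphi(u)}\le\frac{21}{\varepsilon}\big(\Lambda+L(t)\big). \tag{17}$$

Since $|\dot a|\le\varepsilon|\dot s|\le G|\dot s|$, Lemma 5 implies, almost everywhere,

$$\dot q\le2G(1-q)-\sigma^2q\,\mathbf 1_{\{t\notin Z\}} .$$

Integration shows that the integral of $q$ over $[t_1,t]\setminus Z$ is at most $(1+2G\Theta)/\sigma^2$. Hence

$$t-t_1=\Theta+\int_{t_1}^tq\le\frac{1+3G\Theta}{\sigma^2}+\operatorname{meas}\big(Z\cap[t_1,t]\big).$$

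Insert (10), (13) and (17), and use $1+\ln(1/\varepsilon)+8\Lambda\le9\Lambda/\varepsilon$. The result is

$$t\le\frac{72G}{\varepsilon\sigma^2}\big(\Lambda+L(t)\big)+\Big(\omega+\frac1\mu\Big)\frac D{s_0}+\omega R\,L(t)\le T+\frac{L(t)}{\gamma}.$$

In particular, $t_1\le T$. Thus, for all $t\ge0$,

$$s(t)\le s_0\,e^{-\gamma(t-T)^+}. \tag{18}$$

Next we bound the length of the trajectory. For $t\ge t_1$, integration of Lemma 5 gives

$$\int_{[t,\infty)\setminus Z}\nu\le\frac{\nu(t)+Gs(t)}{\sigma^2}\le\frac{2G}{\sigma^2}\,s(t)\le\frac{D\,s(t)}{s_0}.$$

Since $\|\dot x\|=\nu$, this and (14) show that the trajectory has finite length. So $x(t)$ has a limit $x_\infty$, and

$$\|x(t)-x_\infty\|\le\frac{33\cdot2^W}{\mu}\,\frac{D\,s(t)}{s_0},\qquad t\ge t_1 .$$

Lemma 7 and (18) give $x_\infty\in X^*$.

For $t\le t_1$, Lemma 6 gives $s(t)=s_0$ and $\|x(t)-x(t_1)\|\le6D$. Also $s_0\le D\le R(d_0+s_0)$. Therefore, for all $t\ge0$,

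$$\|x(t)-x_\infty\|+s(t)\le\frac{40\cdot2^W}{\mu}\,\frac{D\,s(t)}{s_0}\le K(d_0+s_0)\frac{s(t)}{s_0}.$$

Together with (18), this proves (15).

For part 2, let $x^*\in X^*$. It minimizes the convex function $E(\cdot,0)=\delta^2/2$. Hence $(x^*,0)$ is an equilibrium, and $v(x,0)^T(x-x^*)\ge0$ for all $x$. If $s_0=0$, then $s$ stays zero and $\|x(t)-x^*\|$ is nonincreasing, which gives (16). If $s_0>0$, then (16) follows from

$$\|x(t)-x^*\|\le\|x(t)-x_\infty\|+\|x_\infty-x_0\|+\|x_0-x^*\|$$

by applying (15) at times $t$ and $0$.

Conversely, at any equilibrium $v=0$ and $\varphi(s)=0$, so the equilibrium has the form $(\hat x,0)$. Suppose $\hat x\notin X^*$. However small $s_0>0$ is, the output started at $(\hat x,s_0)$ ends at distance at least $d(\hat x)>0$ from $\hat x$. Such an equilibrium is unstable. ∎

The term $d_0/s_0$ in the delay can be controlled without knowing a solution.

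*Corollary 1:* Under the assumptions of Theorem 2, suppose that

$$s_0\ge1+\|Ax_0-b\|_1+\delta(x_0). \tag{19}$$

Then $\|x(t)-x_\infty\|\le K's_0^2e^{-\gamma\lambda t}$ for all $t\ge0$, where $K'$ depends only on $A$, $C$ and $\varepsilon$.

*Proof:* Lemma 2 and $f^*\ge0$ give $d_0/s_0\le\kappa/\mu\le R$. Hence

$$T\le\frac{1+\ln s_0}{\gamma}+2R\Big(\omega+\frac1\mu\Big). \tag{20}$$

Substitute both bounds in (15). ∎

Exponential convergence of the state is the fastest order available to a Lipschitz network. Indeed, Gronwall's inequality shows that the distance to an equilibrium cannot decay with an exponent larger than the Lipschitz constant.

We do not claim that the value of $\gamma$ is optimal. For $\varepsilon\le\mu/2$, it equals $\varepsilon\sigma^2/(72G)$. For $\varepsilon=1$, its reciprocal involves $2^W$, where $W=O(\ell\log^2\ell)$ and $\ell=2+\log_2(1/\mu)$. Without tuning, the bound is thus slightly superpolynomial in $1/\mu$.

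## V. Special Cases

### A. Totally Unimodular Matrices

Suppose that the matrix obtained by stacking $A$ and $C$ is totally unimodular. This covers the median problem of Proposition 1. It also covers $L_1$ isotonic regression on any directed graph, where $A=I_n$ and the constraints have the form $x_i\le x_j$.

*Corollary 2:* For such a feasible problem, take $\varepsilon=1/(2\sqrt n)$ and choose $s_0$ to satisfy (19). Then $\gamma\ge1/(144mn^3)$. For $0<\eta\le1$, the error $\|x(t)-x_\infty\|$ stays below $\eta$ after a time $t$ with

$$\lambda t=O\big(m^2n^4+mn^3\ln(s_0/\eta)\big).$$

The implied constant is absolute, and the observations and bounds need not be integers.

*Proof:* The matrix $M$ is totally unimodular. If $M_J$ has rank $k\ge1$, it contains a nonsingular $k\times k$ submatrix whose inverse has entries in $\{-1,0,1\}$. This inverse has norm at most $n$, so $\sigma\ge1/n$.

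By Cramer's rule, $\ker M_J$ has a basis of vectors with entries in $\{-1,0,1\}$. If $P_JA^T\tau\ne0$, one of them has a nonzero integer inner product with $A^T\tau$. Hence $\mu\ge1/\sqrt n$, and so $W=\omega=0$.

Finally, $G\le m\sqrt n$ and $R\le9m^2n^{7/2}$. The claims follow from (7), (15) and (20). ∎

### B. Inconsistent Constraints

If (1) is infeasible, NN-I and NN-II have no equilibrium. NN-T still converges, with the same constants.

*Theorem 3:* Let $\Omega$ and $X$ be any nonempty closed boxes. Redefine $X^*$ as the set of minimizers of $f$ among the points that minimize the violation $\delta$. Then Theorem 2 and Corollary 1 hold without the feasibility assumption.

*Proof:* Let $p^*$ be the least-norm element of the polyhedron $\{Bx-u:x\in\Re^n,\ u\in Q\}$. Every $p(x)$ lies in this polyhedron, so

$$\delta(x)^2-\|p^*\|^2\ge\|p(x)-p^*\|^2\ge\delta^\circ(x)^2,\qquad\delta^\circ(x):=\operatorname{dist}(Bx,Q+p^*).$$

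If $Bx\in Q+p^*$, then $\delta(x)\le\|p^*\|$, and all three terms vanish. The minimizers of $\delta$ therefore form the nonempty set $\{x:Bx\in Q+p^*\}$.

Since $Q+p^*$ is a box, Lemma 2 holds with $\delta^\circ$ in place of $\delta$ and with $f^*$ the value of $f$ on the new $X^*$. Subtract the constant $\|p^*\|^2/2$ from $E$, which leaves $v$ unchanged. The proof of Lemma 3 then goes through with $\delta^\circ$.

Section IV uses feasibility only through these two lemmas and the fact that the points of $X^*$ minimize $E(\cdot,0)$. That fact remains true. For Corollary 1, note also that $\delta^\circ\le\delta$. ∎

## VI. Conclusion

The general constrained LAD problem can be solved exactly by a globally Lipschitz network with $n+1$ neurons and no tuned parameter. For every positive initial threshold, convergence is exponential, with an exponent independent of the observations, the bounds and the initial state. This improves the result of [11] in both size and rate, and it extends to inconsistent constraints.

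The costs are an excluded hyperplane of initial states and a sawtooth activation with infinitely many breakpoints. The analysis concerns the ideal dynamics. The effect of circuit noise and the best dependence of the exponent on $A$ and $C$ remain open.

## Appendix

*Proof of Lemma 4:* Put $\ell_k(s)=2^{k-w_k}+|s-2^k|$. An infimum of 1-Lipschitz functions is 1-Lipschitz. Letting $k\to-\infty$ gives $\varphi(0)=0$. Since $\ell_k(s)\le s$ whenever $2^k\le s$, we have $\varphi(s)\le s$.

Let $s\in[2^k,2^{k+1}]$, and recall that every $w_i\ge1$. For $i<k$, we have $\ell_i(s)\ge s-2^{k-1}\ge\ell_k(s)$. For $i>k+1$, we have $\ell_i(s)\ge2^{k+2}-s\ge\ell_{k+1}(s)$. On this interval, therefore,

$$\varphi=\min\{\ell_k,\ell_{k+1}\}\ge2^{k-\max\{w_k,w_{k+1}\}}>0. \tag{21}$$

This completes part 1. It also gives

$$\int_{2^k}^{2^{k+1}}\frac{du}{\varphi(u)}\le\ln(1+2^{w_k})+\ln(1+2^{w_{k+1}-1})\le(2w_k+w_{k+1})\ln2. \tag{22}$$

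For an integer $N\ge1$, the interval $[-N,N]$ contains at most $2N/2^j$ nonzero multiples of $2^j$. Thus

$$\sum_{|k|\le N}w_k\le2N+1+2N\sum_{j\ge1}j^{-2}\le7N. \tag{23}$$

Given $0<s\le s_0$, take $N=1+\lfloor\max\{|\log_2s|,|\log_2s_0|\}\rfloor$. Then $[s,s_0]\subset[2^{-N},2^N]$ and

$$N\ln2\le1+|\ln s_0|+\ln(s_0/s).$$

By (22) and (23), the integral in part 3 is at most $21N\ln2$, as required. When $s=s_0$, (21) and (23) give $s/\varphi(s)\le2^{1+7N}\le2^{8N}$, which proves part 2.

For part 4, the interval $[\log_2s,\log_2s+2^{j+1}]$ contains $2^{j+1}$ consecutive integers. One of them, say $k$, is an odd multiple of $2^j$. The point $u=2^k$ satisfies $\varphi(u)\le2^{-w_k}u=2^{-1-2^j/j^2}u$. ∎

*Proof of Theorem 1:* Fix $b=(0,\ldots,0,n+1)^T$. For $u\in(-1,1)^n$, let $A_u$ be $I_n$ with the row $u^T$ appended. The objective $\|x\|_1+|u^Tx-n-1|$ has the unique minimizer $x=0$. The limit of a convergent trajectory is an equilibrium, so there is $\zeta_u$ with

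$$A_u^T\psi(-b,\zeta_u)=0,\qquad\chi(-b,\zeta_u,0,0)=0 .$$

The first equation says that $\psi(-b,\zeta_u)$ is a multiple of $(-u^T,1)^T$.

Suppose this multiple is nonzero for every $u$. Consider the map

$$\zeta\mapsto-\frac{\big(\psi_1(-b,\zeta),\ldots,\psi_n(-b,\zeta)\big)}{\psi_{n+1}(-b,\zeta)},$$

which is locally Lipschitz on the open subset of $\Re^{n'}$ where the denominator is nonzero. Its image contains $(-1,1)^n$. But $n'<n$, so the image has Lebesgue measure zero, a contradiction. Hence some $\zeta^\circ$ satisfies both $\psi(-b,\zeta^\circ)=0$ and $\chi(-b,\zeta^\circ,0,0)=0$.

Now let $A$ have first column $(1,\ldots,1,n+1)^T$ and all other columns zero. The objective is $n|x_1|+(n+1)|x_1-1|$, which is minimized exactly when $x_1=1$. Yet every state $(x,\zeta^\circ)$ with $x_1=0$ is an equilibrium.

If $n'=0$, these equilibria fill a hyperplane of the state space. By uniqueness of solutions, no trajectory starting in $x_1<0$ can cross it. ∎
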